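# Steady States of Autoregressive Queueing Simulators: A Sharp Memory Threshold, and Why Bounded Softmax Transformers Miss It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mittal, Zheng, Dong and Namkoong (2025) replace a hand-built queueing simulator with a sequence model trained on event tables. Their long-run guarantee assumes that the trained model is a mixture of stable Markov processes. We ask what a sequence model needs in order to be stable at all, in the weak sense that the backlog implied by its output is tight on average.

Mislabel one event of a generated table and let the model score the result. For every stable model, this raises the log-loss over the next $n$ events by at least $(1-o(1))\log n$ on average. The threshold is exact: for nondecreasing $c$, a worst-case increase of $c(n)+O(1)$ is compatible with stability if and only if $\sum_n\exp(-c(n))<\infty$.

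We then prove an anti-concentration inequality that requires no mixing assumption. It applies to fixed-weight models built from softmax attention, Lipschitz layers and strictly contracting recurrences, with bounded embeddings and untruncated softmax outputs. For every choice of weights, their backlog spreads at rate at least $\sqrt n$, even when exact counters for all buffers but one are supplied.

Finally, suppose that probabilities are bounded below and that the influence of an event at lag $k$ is $O(k^{-\alpha})$. Stability is impossible for $\alpha>1/2$. For every $\alpha<1/2$, stable models of this kind approximate any network with binned times that regenerates on emptying and has finite mean cycle length.

**Key words:** queueing networks, autoregressive sequence models, steady-state simulation, anti-concentration, rigidity

## 1. Introduction

Many questions put to a queueing simulator concern the long run: the average backlog, the probability of delay, or the staffing needed to keep both small. A discrete-event simulator stores the number of customers in each buffer, so it cannot lose track of them.

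Mittal et al. (2025) propose to dispense with this bookkeeping. They train a Transformer to predict the next row of an event table, and they simulate by sampling from it. Queue lengths are reconstructed afterwards by adding up the generated events. Over several hundred events, their samples closely match a range of queueing systems.

Their theory addresses the long run. Their Theorem 1 bounds the error of a simulated time average by a learning error plus $O(t^{-1/2})$. It rests on their Assumption 4, which says that the learned model is exactly a mixture of positive recurrent Markov processes from the true family. They suggest that training may approximately confer this structure, and that enforcing it may call for architectural choices. This leaves a basic question: which sequence models can have a steady state?

A softmax model occasionally produces an impossible event, such as a departure from an empty buffer. This alone settles little, because a model could make rare mistakes and repair them later. We therefore allow negative backlogs and ask only that the backlog not drift away. Our contributions are as follows.

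**A sharp memory threshold.** We measure memory by the extra log-loss that one mislabeled event causes over the next $n$ events. For every stable model, whatever its architecture, the mean of this cost is at least $(1-o(1))\log n$ (Theorem 1). Conversely, any stable stationary network whose event types have frequencies bounded below can be approximated at all times by a stable model whose cost never exceeds $\log n+2\log\log n+O(1)$ (Theorem 2). A summability test determines exactly which nondecreasing worst-case costs are possible.

**Instability for every choice of weights.** We prove a small-ball inequality for the backlog of an autoregressive model with probabilities bounded below (Theorem 3). It applies to stacks of softmax attention, Lipschitz layers, summable convolutions and strictly contracting recurrences, with bounded embeddings and untruncated softmax outputs. For a network with $d$ buffers, such a model satisfies
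$$\sup_x\widehat P(Q_n=x)=O(n^{-d/2}),$$
where $Q_n$ is the backlog after $n$ events (Theorem 4). If $d\ge3$, the simulated network empties only finitely often. The class contains the binned-time Transformer of Mittal et al., so no training of that model makes it a mixture of stable queueing networks. Supplying $d-1$ exact counters does not restore stability.

**The critical rate of forgetting.** A stable model can have an influence per event that tends to zero with the lag. Among models with probabilities bounded below and influence $O(k^{-\alpha})$ at lag $k$, the critical exponent is $\alpha=1/2$ (Theorem 5). For $1/2<\alpha<1$, we determine the smallest possible spread of a single queue over $n$ events, up to a factor $\sqrt{\log n}$.

These results concern a fixed model run for a long time. The constants in Theorem 4 depend on the weights and can be large, so there is no conflict with accuracy over a few hundred events.

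Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4, 5 and 6 present the three contributions, and Section 7 concludes. Proofs are in the appendix.

We write $y_{s:t}=(y_s,\dots,y_t)$. For a vector $x$, $|x|$ is its maximum norm, and $[x]_B$ is $x$ with each coordinate clipped to $[-B,B]$. The true law is $\mathbb P$ and a model is $\widehat P$. Logarithms are natural. The constant $C$ may change from line to line.

## 2. Related Work

Hahn (2020) showed that one input token has a vanishing effect on a soft-attention encoder as the input grows. Veličković et al. (2024) studied the underlying dispersion of attention, and Pasten et al. (2025) proved a continuity theorem for decoder-only Transformers. Our layer-by-layer estimates follow this line. These works limit what a model can compute from a given input. We study what its own output can do through feedback, and Theorem 5 shows that vanishing influence alone does not prevent stability. Blumer et al. (2026) describe the long-run token statistics of simplified Transformers by a deterministic dynamical system. Stability of a backlog is a finer matter, since counts of order $n$ must cancel to order one.

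For point processes on the line, bounded fluctuations are known to imply rigidity: the configuration outside an interval determines the number of points inside. See Aizenman and Martin (1980), Holroyd and Soo (2013), Ghosh and Lebowitz (2016), and Dereudre and Digneaux (2025) for results of this kind. The idea that long averages reveal a missing customer comes from this literature. Theorems 1 and 2 determine how fast the evidence must accumulate. Our counting argument is close in spirit to the logarithmic lower bounds for change detection (Lorden 1971) and private counting (Dwork et al. 2010).

Autoregressive models with infinite memory are also studied as $g$-measures, where the central question is uniqueness of the stationary law of the tokens. The uniqueness criterion of Berbee (1987) has the same form as our summability test. Johansson and Öberg (2003) proved uniqueness under square-summable variations. Berger et al. (2003), following Bramson and Kalikow (1993), showed that this exponent is optimal by passing a bit between scales through weakly biased majorities. Berger et al. (2023) study the borderline case. Theorem 5(c) borrows the biased-majority device and uses it to carry an unbounded, changing state. Our question differs from uniqueness: independent tokens have a unique stationary law and an unstable backlog.

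Theorem 3 is an inequality of Littlewood–Offord type (Erdős 1945). Rao (2019) proved a version for Markov chains with a spectral gap. Deriving fluctuations from an inexpensive perturbation is the Mermin–Wagner method; see Chatterjee (2019) for a general form, and Coquille et al. (2024) for delocalization of long-range Gibbs chains. Peres and Sly (2014), among others, average likelihood ratios over a random perturbation, as we do. Here the causal structure lets a martingale inequality take the place of mixing.

## 3. Problem Formulation

Consider an open network with buffers $1,\dots,d$, and let $0$ denote the outside. A buffer may be a station or a station–class pair. Each type $e$ in a finite set $\mathcal E$ moves one customer along an edge of a directed graph on $\{0,\dots,d\}$. We assume that the graph formed by these edges is strongly connected. Let $v(e)\in\{-1,0,1\}^d$ be the resulting change in the buffer contents.

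The vectors $v(e)$ span $\mathbb R^d$ and sum to zero around a cycle. Hence the differences $v(e')-v(e)$ also span $\mathbb R^d$.

Row $n$ of an event table is $Y_n=(E_n,U_n)$. Here $E_n$ is the event type and $U_n$ is a mark, such as the time until the next event. Marks lie in a space with a reference probability $\nu$, taken to be uniform when the space is finite. The *backlog*, measured from its initial value, is
$$Q_n=\sum_{i=1}^n v(E_i)\in\mathbb Z^d .$$

A *model* $\widehat P$ is a sequence of conditional densities $q_n(y\mid y_{1:n-1})$ with respect to counting measure times $\nu$. Their product is written $\widehat p(y_{1:n})$. We assume neither stationarity nor a Markov property.

**Definition 1.** A model is *stable* if
$$\lim_{B\to\infty}\ \liminf_{N\to\infty}\ \frac1N\sum_{n=1}^N\widehat P(|Q_n|\le B)=1 .$$

A positive recurrent queueing network with a finite mean number of events per regeneration cycle is stable, by the law of large numbers. So is any mixture of such networks. Thus Assumption 4 of Mittal et al., for a family of such networks, implies Definition 1.

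Fix any map $\sigma:\mathcal E\to\mathcal E$ with $v(\sigma(e))\ne v(e)$ for all $e$. For a single queue, $\sigma$ exchanges arrivals and departures. Let $Y^{(i)}$ be the table $Y$ with $E_i$ replaced by $\sigma(E_i)$ and everything else unchanged.

**Definition 2.** For $Y\sim\widehat P$, the *cost of mislabeling* event $i$ over horizon $n$, and its long-run mean, are
$$\Delta_{i,n}=\log\frac{\widehat p(Y_{1:i+n})}{\widehat p(Y^{(i)}_{1:i+n})},\qquad M(n)=\limsup_{N\to\infty}\frac1N\sum_{i=1}^N\mathbb E\,\Delta_{i,n}.$$

The value $+\infty$ is allowed. The cost is a difference of two training losses: one samples a table and scores it with and without the altered label.

## 4. The Memory Needed for a Steady State

**Theorem 1.** *Let $\widehat P$ be stable. For every $\varepsilon\in(0,1)$ there is a positive, nonincreasing, summable sequence $(r_n)_{n\ge0}$ such that, for every $n$,*
$$\limsup_{N\to\infty}\frac1N\sum_{i=1}^N\widehat P\big(\Delta_{i,n}>\log(1/r_n)\big)\ge1-\varepsilon. \tag{1}$$
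*In particular:*

*(a) $\liminf_{n\to\infty} M(n)/\log n\ge1$.*

*(b) If $\Delta_{i,n}\le c(n)$ almost surely for all $i$ and $n$, then $\sum_n\exp(-c(n))<\infty$.*

The reason is as follows. A mislabeled event shifts the level of a stable backlog, and the time of the shift can be located to within a bounded error. On any path, only boundedly many past times can look like the start of a shift that is still in progress. The probabilities of shifts lasting $n$ events must therefore be summable in $n$.

The converse holds with a model that closely follows a given network.

**Assumption 1.** Under $\mathbb P$, the table has densities with respect to the reference measure. It is a stationary sequence in which every type almost surely has long-run frequency at least some constant $f_0>0$, or such a sequence conditioned on an event of positive probability.

The conditioning allows an empty initial state. Ergodicity is not required, so the network's parameters may be random.

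**Theorem 2.** *Let $\mathbb P$ be stable and satisfy Assumption 1. Let $c$ be nondecreasing with $\sum_n\exp(-c(n))<\infty$, and let $\eta>0$. There are a stable model $\widehat P$ and a constant $C$ such that:*

*(a) $\Delta_{i,n}\le c(n)+C$ almost surely, for all $i$ and $n$;*

*(b) $\mathrm{KL}(\mathbb P_{1:n}\,\|\,\widehat P_{1:n})\le\eta n$ for all $n$;*

*(c) tables $Y\sim\mathbb P$ and $\widehat Y\sim\widehat P$ can be coupled so that*
$$\sup_n\Pr\big((\widehat Y_n,\widehat Q_n)\ne(Y_n,Q_n)\big)\le\eta .$$

Every network graph carries a stable law satisfying Assumption 1. For example, repeat a closed walk that uses every type, starting at a uniformly random phase, and attach independent marks. The two theorems therefore give an exact criterion.

**Corollary 1.** *Let $c$ be nondecreasing. A stable model with $\Delta_{i,n}\le c(n)+O(1)$ exists if and only if $\sum_n\exp(-c(n))<\infty$. The constant $1$ in Theorem 1(a) is attained.*

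Thus $\log n+\log\log n$ is too little memory, while $\log n+2\log\log n$ is enough.

The model in Theorem 2 makes rare mistakes and repairs each after a heavy-tailed delay. If the repairs are omitted, the same proof gives (b) and a bounded cost, so Theorem 1 makes the model unstable. Stable and unstable models can therefore both have arbitrarily small excess loss per event.

## 5. Diffusion of the Backlog in Standard Architectures

### 5.1. An anti-concentration inequality

A model has *floor* $\kappa>0$ if $q_k(y\mid h)\ge\kappa$ for all $k$, $y$ and $h$. A *swap* is a pair of types $(e,e')$. Given a collection of swaps, numbers $a_{k,i}$, $i<k$, are *influence bounds* if
$$\sup_y\left|\frac{q_k(y\mid h')}{q_k(y\mid h)}-1\right|\le a_{k,i}$$
whenever $h'$ is obtained from $h$ by applying one of the swaps, in either direction, to event $i$. When no collection is specified, all swaps are meant.

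**Theorem 3.** *Let a model have floor $\kappa$ and influence bounds $a_{k,i}$ for $r\ge1$ swaps $(e_j,e_j')$. Suppose that the vectors $w_j=v(e_j')-v(e_j)$ are linearly independent. For $0\le s<n$, define*
$$R=\frac{1}{\kappa(n-s)}\exp\Big(\frac r2\max_i\sum_k a_{k,i}^2\Big)\bigg(\sum_{k=s+1}^n\Big(1+\sum_i a_{k,i}\Big)^2\bigg)^{1/2},$$
*where only entries $a_{k,i}$ with $s<i<k\le n$ are included. Then, for all $x\in\mathbb Z^d$, $B\ge0$ and histories $y_{1:s}$,*
$$\widehat P\big(|Q_n-x|\le B\ \big|\ Y_{1:s}=y_{1:s}\big)\le C\big((B+1)R\big)^r .$$
*The constant $C$ depends only on $w_1,\dots,w_r$. The statement holds for any map $v:\mathcal E\to\mathbb Z^d$.*

The total influence $\sum_i a_{k,i}$ need not be small or even bounded. The model may therefore have several long-run regimes, as a model that represents parameter uncertainty should.

### 5.2. Application to sequence architectures

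**Definition 3.** A *standard model* writes each row as a fixed number of tokens from finite vocabularies. The last token is the mark, and the combinations of the other tokens are the event types. A fixed prompt may precede the table.

Each token is embedded, as a function of the token and its position, in a fixed bounded subset of a Euclidean space. The embeddings pass through finitely many layers of the following kinds, combined by composition, addition and concatenation.

1. *Positionwise maps:* $z_t\mapsto F_t(z_t)$.

2. *Softmax attention:* for weights $\omega_0\ge\omega_1\ge\dots\ge0$ with $\omega_0>0$,
$$z_t\mapsto\frac{\sum_{s\le t}\omega_{t-s}\exp(A_{t,s}(z_t,z_s))\,F_{t,s}(z_s)}{\sum_{s\le t}\omega_{t-s}\exp(A_{t,s}(z_t,z_s))}.$$

3. *Causal convolutions* with absolutely summable kernels, and *recurrences* $h_t=G_t(z_t)h_{t-1}+F_t(z_t)$ with $h_0=0$. For each bounded set of inputs $z$, we require $\sup_{t,z}\|G_t(z)\|<1$.

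The maps $F$, $A$ and $G$ are bounded and Lipschitz on bounded sets, uniformly in their position indices. The next token is sampled from the softmax of the final output.

A standard model *with counters* $\Gamma$, where $\Gamma$ is an integer matrix with $d$ columns, has one further input. The embedding of the last token of row $n$ may depend on $\Gamma Q_n$ in an arbitrary bounded way.

The definition covers global, sliding-window and recency-biased attention, sinusoidal and rotary position encodings, and layer normalization with a positive regularizer. It includes the Transformer of Mittal et al. with discretized time embeddings and outputs.

It excludes hard attention, attention scores that grow with the context length, unregularized layer normalization, undamped recurrences, unbounded embeddings, and masked or truncated sampling. Some of these devices are known to overcome the limitation found by Hahn (Chiang and Cholak 2022).

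**Theorem 4.** *Let $\widehat P$ be a standard model with counters $\Gamma$, and suppose that $r=d-\operatorname{rank}\Gamma\ge1$. Without counters, $r=d$. There is a constant $C$, depending on the model, with the following properties.*

*(a) For all $s<n$, $x$, $B\ge0$ and histories $y_{1:s}$,*
$$\widehat P\big(|Q_n-x|\le B\ \big|\ Y_{1:s}=y_{1:s}\big)\le C\Big(\frac{B+1}{\sqrt{n-s}}\Big)^r .$$
*In particular, $\widehat P$ is not stable.*

*(b) For all $N\ge1$ and $\varepsilon>0$,*
$$\widehat P\Big(\frac1N\sum_{n=1}^N|Q_n|\le\varepsilon\sqrt N\Big)\le C\big(\varepsilon+N^{-1/2}\big)^r .$$

*(c) If $r\ge3$, then $|Q_n|\to\infty$ almost surely.*

*(d) Without counters, $\sup_nM(n)<\infty$.*

By (b), the average absolute backlog over $N$ events is eventually at Wasserstein distance of order at least $\sqrt N$ from any fixed integrable law. Lengthening the simulation therefore eventually worsens this estimate. Part (d) places these models below the threshold of Theorem 1.

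Mittal et al. mention a way to extend the prediction length: recompute the full state outside the model and restart from it. That procedure supplies all $d$ counters, so Theorem 4 does not apply to it. Within Definition 3, all $d$ are necessary.

## 6. How Slowly Must a Model Forget?

Suppose that a model has a positive floor and influence bounds
$$a_{k,i}\le A\,(k-i)^{-\alpha} \tag{2}$$
for some finite $A$.

**Assumption 2.** Marks take finitely many values. Under $\mathbb P$, the excursions of the table between successive visits of $Q_n$ to $0$ are independent and identically distributed, with finite mean length.

This assumption allows general service and patience times and many service disciplines. Let $\pi$ denote the long-run distribution of $(Q_n,Y_n)$ under $\mathbb P$.

**Theorem 5.**

*(a) If a model has a positive floor and satisfies (2) with $1/2<\alpha<1$, then for all $n\ge1$ and $B\ge0$,*
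$$\sup_x\widehat P(|Q_n-x|\le B)\le C\big((B+1)\,n^{1/2-\alpha}\big)^d .$$
*Consequently, no model with a positive floor that satisfies (2) for some $\alpha>1/2$ is stable.*

*(b) Consider a single queue with two event types and no marks, and let $1/2<\alpha<1$. For every $n\ge2$ there is a model with floor $1/4$ that satisfies (2) with $A=1$ and has*
$$\max_{k\le n}\mathbb E\,Q_k^2\le C_\alpha\, n^{2\alpha-1}\log n .$$

*(c) Let $0<\alpha<1/2$ and $\eta>0$, and let $\mathbb P$ satisfy Assumption 2. There is a model with a positive floor that satisfies (2), has $\sup_n\mathbb E|Q_n|<\infty$, and obeys*
$$\limsup_{N\to\infty}\Big\|\frac1N\sum_{n=1}^N\widehat P\big((Q_n,Y_n)\in\cdot\,\big)-\pi\Big\|_{\rm TV}\le\eta .$$

The model in (c) writes its backlog into its own output as faint biases and reads it back later. A bias of $m^{-\alpha}$ sustained for $m$ events exceeds the sampling noise when $\alpha<1/2$. Theorems 2 and 5(c) are existence results. We do not claim that maximum-likelihood training finds these models.

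## 7. Conclusion

A simulator with a steady state must accumulate about $\log n$ nats of evidence against a single miscounted event over the next $n$ events, and this amount can suffice. Standard models without counters accumulate a bounded amount, and their backlog diffuses for every choice of weights. Long-run simulation from event tables therefore needs a complete set of counters or some mechanism outside Definition 3. We have not settled the endpoint $\alpha=1/2$ of Theorem 5, or whether a trainable architecture can operate near the logarithmic threshold.

# Appendix

## A. Proofs for Section 4

### A.1. Proof of Theorem 1

**Step 1: A stationary limit.** Let $I$ be uniform on $\{1,\dots,N\}$ and independent of the table. Consider $(E_{I+k},Q_{I+k})_{k\in\mathbb Z}$, with fixed values at nonpositive indices. By stability, each coordinate is tight as $N$ varies. Along a subsequence, the laws therefore converge to a law $\mu$ on two-sided sequences $(e_k,x_k)_{k\in\mathbb Z}$.

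The laws of $I$ and $I+1$ differ by $1/N$ in total variation, so $\mu$ is shift invariant. The coordinates are discrete, so the probability of every event that depends on finitely many coordinates converges along the subsequence.

Put $w_e=v(\sigma(e))-v(e)\ne0$. Mislabeling event $0$ turns $x$ into the path
$$\widetilde x_k=x_k+w_{e_0}\mathbf 1\{k\ge0\}.$$

**Step 2: A test for a shift at time $0$.** For an integer $K\ge1$, let $\mathcal G_K$ be the finite set of pairs $(g,b)$ where $g$ is plus or minus the arctangent of one coordinate, and $b\in K^{-1}\mathbb Z\cap[-2,2]$. For $m,n\le\infty$, let $\mathcal A^{m,n}$ be the set of paths $x$ for which some $(g,b)\in\mathcal G_K$ satisfies both
$$\sum_{j=-k}^{-1}(g(x_j)-b)\le K-\frac kK\qquad(1\le k\le m), \tag{3}$$
$$\sum_{j=0}^{k-1}(g(x_j)-b)\ge\frac kK-K\qquad(1\le k\le n). \tag{4}$$
These sets decrease in $m$ and in $n$. Since $\mathcal G_K$ is finite, $\mathcal A^{\infty,n}=\bigcap_{m<\infty}\mathcal A^{m,n}$.

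For each $e$, choose one of the functions $g$, say $g_e$, with $g_e(z+w_e)>g_e(z)$ for all $z$. Let $\mathcal I$ be the invariant $\sigma$-field. By Birkhoff's theorem, the backward averages of $g_e(x_j)$ and the forward averages of $g_e(x_j+w_e)$ converge $\mu$-almost surely. Their limits satisfy
$$\mathbb E_\mu[g_e(x_0)\mid\mathcal I]<\mathbb E_\mu[g_e(x_0+w_e)\mid\mathcal I].$$
This holds for all $e$ at once, and hence for $e=e_0$.

On such a path, let $4h>0$ be the gap between the limits, and choose $b$ on the grid within $1/K$ of their midpoint. For $\widetilde x$, the sums in (3) are at most $C'-k(h-1/K)$, and those in (4) are at least $k(h-1/K)-C'$. Here $C'$ depends on the path but not on $K$. Thus $\widetilde x\in\mathcal A^{\infty,\infty}$ for all large $K$. Fix $K$ such that
$$\mu(\widetilde x\in\mathcal A^{\infty,\infty})\ge1-\varepsilon/2. \tag{5}$$

**Step 3: Few times pass the test.** Fix a path and a pair $(g,b)$. Suppose that, using this pair, the path viewed from time $-n$ lies in $\mathcal A^{\infty,n}$ and the path viewed from $-n'$ lies in $\mathcal A^{\infty,n'}$, where $n>n'\ge0$. Put $k=n-n'$. Applying (4) at $-n$ and (3) at $-n'$ gives
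$$\frac kK-K\le\sum_{j=-n}^{-n'-1}(g(x_j)-b)\le K-\frac kK .$$
Hence $k\le K^2$, and each pair $(g,b)$ accounts for at most $K^2+1$ values of $n$. Taking expectations and using shift invariance,
$$\sum_{n\ge0}\mu(x\in\mathcal A^{\infty,n})\le|\mathcal G_K|(K^2+1).$$
It follows that
$$r_n=\frac{2|\mathcal E|}{\varepsilon}\,\mu(x\in\mathcal A^{\infty,n})+2^{-n}$$
is positive, nonincreasing and summable.

**Step 4: Change of measure.** Fix finite $m$ and $n$. For $i>m$, let $\mathcal B_i$ be the set of tables $y_{1:i+n}$ whose backlog, viewed from time $i$, lies in $\mathcal A^{m,n}$. Then
$$\widehat P\big(Y^{(i)}\in\mathcal B_i,\ \Delta_{i,n}\le\log(1/r_n)\big)\overset{(i)}{\le}\frac1{r_n}\int\mathbf 1_{\mathcal B_i}(y^{(i)})\,\widehat p(y^{(i)})\,dy\overset{(ii)}{\le}\frac{|\mathcal E|}{r_n}\,\widehat P(\mathcal B_i).$$
Here (i) uses the definition of $\Delta_{i,n}$. For (ii), split the integral according to the type of event $i$. On each part, relabeling is injective and preserves the reference measure.

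Average over $i\le N$ and pass to the subsequence of Step 1. This gives
$$\liminf_{N\to\infty}\frac1N\sum_{i=1}^N\widehat P\big(\Delta_{i,n}\le\log(1/r_n)\big)\le\mu(\widetilde x\notin\mathcal A^{m,n})+\frac{|\mathcal E|}{r_n}\,\mu(x\in\mathcal A^{m,n}).$$
As $m\to\infty$, each term on the right has limit at most $\varepsilon/2$, by (5) and the definition of $r_n$. This proves (1).

**Step 5: Consequences.** Under the hypothesis of (b), inequality (1) forces $c(n)>\log(1/r_n)$. This proves (b).

For (a), the change of measure in Step 4 also gives $\widehat P(\Delta_{i,n}\le-t)\le|\mathcal E|\exp(-t)$. So the negative part of $\Delta_{i,n}$ has mean at most $|\mathcal E|$. A nonincreasing summable sequence satisfies $r_n\le C/n$. Hence, for large $n$,
$$M(n)\ge(1-\varepsilon)\log(n/C)-|\mathcal E| .$$
Divide by $\log n$, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

### A.2. Proof of Theorem 2

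**Construction.** Let $\tau\ge1$ be an integer-valued delay with
$$\Pr(\tau>n)=\exp(c(0)-c(n)),\qquad n\ge0.$$
Its mean is finite. Fix a small $\delta>0$ and put $\delta'=\delta/(1-\delta)$. Let $G_1,G_2,\dots$ be independent with $\Pr(G_i=g)=(1-\delta)\delta^g$ for $g\ge0$, so that $\mathbb EG_i=\delta'$.

Draw $Y\sim\mathbb P$, independently of all auxiliary variables. We keep its marks and process its types in order, maintaining a list of *tickets*. A ticket records a relabeling $e\to e'$ and a due date. At step $i$, begin with the label $E_i$ and perform two operations.

1. *Repair.* If some ticket $e\to E_i$ has due date at most $i$, remove the oldest such ticket and change the label to $e$.
2. *Corrupt.* Repeat the following $G_i$ times. Replace the current label $e$ by an independent uniform label $e'\in\mathcal E$. Issue a ticket $e\to e'$ due at $i+\tau$, using an independent copy of $\tau$.

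The final label is $\widehat E_i$. Let $\widehat P$ be the law of the resulting table. It has consistent finite-dimensional densities, so it is a model. By induction on $n$,
$$\widehat Q_n-Q_n=\sum_{\text{tickets }e\to e'\text{ present after step }n}\big(v(e')-v(e)\big). \tag{6}$$

**Part (a).** Fix $Y_{1:i+n}$. The output through step $i+n$ is determined by the list of corruptions at each step, where every due date after $i+n$ is recorded only as "late."

Append one more corruption at step $i$, with new label $\sigma(\widehat E_i)$ and a late due date. This map on lists is injective, and it multiplies their probability by $\delta\Pr(\tau>n)/|\mathcal E|$. The new ticket is not used by step $i+n$, so the output changes from $\widehat Y$ to $\widehat Y^{(i)}$. Summing over lists and over the true types gives
$$\widehat p(y^{(i)}_{1:i+n})\ge\frac{\delta}{|\mathcal E|}\exp(c(0)-c(n))\,\widehat p(y_{1:i+n}).$$

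**Part (b).** With probability $(1-\delta)^n$, the first $n$ steps contain no corruption. Thus $\widehat p$ is at least $(1-\delta)^n$ times the true density. It suffices to take $-\log(1-\delta)\le\eta$.

**Stability and part (c).** Let $O_n$ be the number of tickets present after step $n$. We show that $(O_n)$ is tight when $\delta'<f_0$, and that $\sup_n\Pr(O_n>0)\to0$ as $\delta\to0$. Both properties survive conditioning on a fixed event of positive probability. We may therefore assume that $\mathbb P$ is stationary, and extend $(E_t)$ to all integer times.

The expected number of tickets not yet due is at most $\delta'\mathbb E\tau$.

To bound the due tickets, extend the variables $G_i$ and their delays to all $i\in\mathbb Z$. Let $J_t$ be the number of resulting due dates equal to $t$. The sequence $(J_t)$ is stationary and ergodic with mean $\delta'$. Due tickets whose new label is $e$ form a queue that is served whenever $E_t=e$. By Lindley's recursion, its length after step $n$ is at most
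$$Z_n^e=\sup_{k\ge0}\sum_{t=n-k+1}^n\big(J_t-\mathbf 1\{E_t=e\}\big).$$
The law of $Z_n^e$ does not depend on $n$. By Birkhoff's theorem, $Z_n^e$ is finite when $\delta'<f_0$. Hence $(O_n)$ is tight, and (6) shows that $\widehat P$ is stable.

Given $\eta'>0$, choose $L$ so that, with probability at least $1-\eta'$, type $e$ occurs at least $f_0k/2$ times among the last $k$ events for every $k\ge L$. On this event, $Z_n^e>0$ implies
$$\sup_{k\ge1}\frac1k\sum_{t=n-k+1}^nJ_t\ge\min(f_0/2,\,1/L).$$
The maximal ergodic inequality therefore gives
$$\Pr(Z_n^e>0)\le\eta'+\frac{\delta'}{\min(f_0/2,\,1/L)} .$$
Thus $\sup_n\Pr(O_n>0)\to0$ as $\delta\to0$. Finally, the two pairs in (c) agree whenever $O_{n-1}=0$ and $G_n=0$. ∎

## B. Proofs for Section 5

### B.1. Proof of Theorem 3

Put $p=r+1\ge2$. We use the following inequality of Rio (2009): if $X,Z\in L^p$ and $\mathbb E[Z\mid X]=0$, then
$$\|X+Z\|_p^2\le\|X\|_p^2+(p-1)\|Z\|_p^2. \tag{7}$$
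We also need a discrete form of Morrey's inequality.

**Lemma 1.** *Let $u\in\ell^p(\mathbb Z^r)$ be nonnegative, and let $\nabla_ju$ be its difference in direction $j$. For every $L=2^J$ with $J\ge0$,*
$$\sup u^p\le C_rL^{-r}\Big(\|u\|_p^p+L^p\sum_j\|\nabla_ju\|_p^p\Big).$$

*Proof.* Fix $x$, and let $u_l$ be the average of $u$ over $x+\{0,\dots,2^l-1\}^r$. The cube at level $l+1$ consists of the translates of the cube at level $l$ by $\{0,2^l\}^r$. Hölder's inequality gives
$$|u_{l+1}-u_l|\le2^{-lr/p}\,2^l\sum_j\|\nabla_ju\|_p,\qquad u_J\le L^{-r/p}\|u\|_p .$$
Since $p>r$, the differences for $l<J$ sum to at most $C_rL^{1-r/p}\sum_j\|\nabla_ju\|_p$. As $u_0=u(x)$, the claim follows. ∎

We now work conditionally on $Y_{1:s}=y_{1:s}$. Fix one swap $(e,e')$ and put $w=v(e')-v(e)$.

**Step 1: One forced event.** For $s<i\le n$, let $Y^{[i]}$ be $Y$ with the type of event $i$ set to $e$. Define
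$$S^i=\frac{\mathbf 1\{E_i=e\}}{q_i(Y_i\mid Y_{1:i-1})}.$$
Set $D_k^i=1$ for $k<i$, and for $k\ge i$ set
$$D^i_k=\frac{\mathbf 1\{E_i=e'\}}{q_i(Y_i\mid Y_{1:i-1})}\prod_{l=i+1}^k\frac{q_l(Y_l\mid Y^{[i]}_{1:l-1})}{q_l(Y_l\mid Y_{1:l-1})}.$$
Because $\nu$ is a probability, $(D_k^i)_k$ is a martingale with mean one.

The variable $S^i$ is the density, relative to $\widehat P$, of the following experiment. Force event $i$ to have type $e$ and a mark drawn from $\nu$, and use the model at all other steps. The variable $D^i_n$ is the density of the same experiment when event $i$ is relabeled $e'$ after the run. Relabeling adds $w$ to $Q_n$.

Let $S$ and $D$ be the averages of $S^i$ and $D_n^i$ over $s<i\le n$. Then, for every $x$,
$$\mathbb E\big[D\,\mathbf 1\{Q_n=x+w\}\big]=\mathbb E\big[S\,\mathbf 1\{Q_n=x\}\big]. \tag{8}$$

**Step 2: Both averages are close to one.** The floor gives $0\le D_i^i\le1/\kappa$. Since $\kappa\le1$, also $|D_i^i-1|\le1/\kappa$. For $k>i$,
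$$|D_k^i-D_{k-1}^i|\le a_{k,i}D_{k-1}^i .$$
By (7), $\|D_k^i\|_p^2\le(1+ra_{k,i}^2)\|D_{k-1}^i\|_p^2$. Therefore
$$\|D_k^i\|_p\le K:=\frac1\kappa\exp\Big(\frac r2\max_i\sum_ka_{k,i}^2\Big).$$

By Minkowski's inequality, the increment at time $k$ of the averaged martingale has $L^p$ norm at most $K(1+\sum_ia_{k,i})/(n-s)$. Applying (7) repeatedly gives $\|D-1\|_p\le\sqrt r\,R$.

The variables $S^i-1$ are martingale differences bounded by $1/\kappa$. So (7) also gives $\|S-1\|_p\le\sqrt r\,R$.

**Step 3: Smoothness of the law of $Q_n$.** Let $u(x)=\widehat P(Q_n=x)^{1/p}$. For $W\in\{S,D\}$, put
$$\beta_W(x)=\mathbb E\big[|W-1|^p\,\mathbf 1\{Q_n=x\}\big]^{1/p},$$
so that $\|\beta_W\|_{\ell^p}=\|W-1\|_p$. By (8) and Hölder's inequality,
$$|u(x+w)^p-u(x)^p|\le u(x)^{p-1}\beta_S(x)+u(x+w)^{p-1}\beta_D(x+w).$$
For $a,b\ge0$ we have $|a^p-b^p|\ge\max(a,b)^{p-1}|a-b|$. Hence
$$|u(x+w)-u(x)|\le\beta_S(x)+\beta_D(x+w).$$
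This holds for each swap, so $\|u(\cdot+w_j)-u\|_p\le2\sqrt r\,R$ for $j=1,\dots,r$.

**Step 4: Small balls.** Let $\mathcal L$ be the lattice generated by $w_1,\dots,w_r$. Each coset of $\mathcal L$ in $\mathbb Z^d$ is a copy of $\mathbb Z^r$. Apply Lemma 1 on each coset and sum, using $\|u\|_p=1$:
$$\sum_{\text{cosets }\mathcal C}\ \max_{x\in\mathcal C}\widehat P(Q_n=x)\le CL^{-r}\big(1+(LR)^p\big).$$
The theorem is trivial if $R>1$. Otherwise choose a power of two with $1/R\le L<2/R$. The right side is then at most $CR^r$. A ball of radius $B$ meets each coset in at most $C(B+1)^r$ points, which completes the proof. ∎

### B.2. Proof of Theorem 4

**Step 1: Each layer is bounded on $\ell^2$.** By induction over the layers, all hidden vectors lie in a fixed bounded set. In particular, the output logits are bounded, so the model has a positive floor.

Consider two input sequences to a layer. Let $\delta_t$ be their distance at position $t$, and let $\delta'_t$ be the distance between the outputs. We claim that $\delta'\le T\delta$ coordinatewise, for a fixed nonnegative matrix $T$ that is bounded on $\ell^2$.

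For a positionwise map, take $T=CI$. For a convolution or a recurrence, take a convolution matrix with a summable kernel. In the recurrent case the kernel is $C\gamma^{t-s}$ for some $\gamma<1$.

For attention, put $\Omega_t=\omega_0+\dots+\omega_{t-1}$ and $H_{t,s}=\omega_{t-s}/\Omega_t$ for $s\le t$. The scores are bounded, so the attention weights are at most $CH_{t,s}$. The same holds along the segment between the two score vectors. Differentiating along this segment, and accounting for the change in the values, gives
$$\delta'_t\le C\sum_{s\le t}H_{t,s}(\delta_t+\delta_s).$$
We can thus take $T=C(I+H)$. To bound $H$, split it into two parts.

- For $s\le t/2$, monotonicity of $\omega$ gives $H_{t,s}\le1/(t-s+1)\le2/t$. By Hardy's inequality, the averaging matrix with entries $\mathbf 1\{s\le t\}/t$ has norm at most $2$. So this part has norm at most $4$.
- For $s>t/2$, the row sums are at most $1$, and column $s$ sums to at most $\sum_{t=s}^{2s-1}\omega_{t-s}/\Omega_s=1$. By Schur's test, this part has norm at most $1$.

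The claim is preserved by composition, addition and concatenation. It therefore holds for the whole network, with a matrix that we again call $T$.

**Step 2: Swaps that the counters do not see.** Choose $r$ linearly independent integer vectors in $\ker\Gamma$. The differences $v(e')-v(e)$ span $\mathbb Q^d$, so a positive multiple of each chosen vector is a sum of such differences. Adding zero differences, we may use the same number $\ell$ of terms in every sum. This yields $r$ pairs of words in $\mathcal E^\ell$ whose total increments differ by linearly independent vectors of $\ker\Gamma$.

Part (a) is trivial when $n-s<2\ell$. Otherwise, condition on fewer than $\ell$ further events, so that the remaining events form $m\ge(n-s)/(2\ell)$ blocks of length $\ell$. Regard each block as one event whose type is a word, and regard the $r$ pairs as swaps. This blocked model has a positive floor.

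A swap in block $i$ leaves $\Gamma Q$ unchanged from the end of that block onward. It therefore changes the embeddings only inside block $i$. The log-density of a later block $k$ is a constant plus a fixed number of log-softmax values. It changes by at most
$$b_{k,i}=C\sum_{t}\sum_{t'}T_{t,t'},$$
where $t$ runs over the positions that predict the tokens of block $k$, and $t'$ over the positions of block $i$.

The blocks have a fixed size, so the matrix $b$ has $\ell^2$ operator norm at most a constant $A_0$. Its entries are then at most $A_0$. Hence $a_{k,i}=\exp(A_0)\,b_{k,i}$ are influence bounds, and $a$ has norm at most $A_1=A_0\exp(A_0)$. In particular,
$$\max_i\sum_ka_{k,i}^2\le A_1^2,\qquad\sum_k\Big(1+\sum_ia_{k,i}\Big)^2\le(1+A_1)^2m .$$
Theorem 3 applies with $R\le C/\sqrt m$, which proves (a).

**Step 3: The remaining parts.** On the event in (b), at most $N/4$ indices $n\le N$ have $|Q_n|>4\varepsilon\sqrt N$. So at least half of the indices in $(N/2,N]$ have $|Q_n|\le4\varepsilon\sqrt N$. Markov's inequality and (a) give (b).

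For $r\ge3$, the bound in (a) is summable in $n$. The Borel–Cantelli lemma gives (c).

Without counters, the bound $b_{k,i}$ holds with $\ell=1$ for every swap. By Hoeffding's lemma, two densities whose logarithms differ by at most $b$ have Kullback–Leibler divergence at most $b^2/2$. The term of $\Delta_{i,n}$ from event $i$ itself is bounded. Hence
$$\mathbb E\Delta_{i,n}\le C+\frac12\sum_kb_{k,i}^2\le C+\frac{A_0^2}2,$$
which is (d). ∎

## C. Proofs for Section 6

### C.1. Proof of Theorem 5(a)

Choose $d$ swaps with linearly independent differences. Under (2), the sums $\sum_ka_{k,i}^2$ are bounded, and $\sum_ia_{k,i}\le Cn^{1-\alpha}$ for $k\le n$. Theorem 3 applies with $s=0$ and $R\le Cn^{1/2-\alpha}$. If $\alpha\ge1$, then (2) also holds with exponent $3/4$. ∎

### C.2. Proof of Theorem 5(b)

Write $X_k=v(E_k)\in\{-1,1\}$. Let
$$w(z)=(1-z)^{\alpha-1}=\sum_{j\ge0}w_jz^j,\qquad 0<w_j=\prod_{l=1}^j\Big(1-\frac\alpha l\Big)\le(j+1)^{-\alpha}.$$
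The coefficients are square summable. For $0<g\le1/4$, define the model by
$$\mathbb E[X_k\mid X_{1:k-1}]=-[F_k]_{1/2},\qquad F_k=g\sum_{i<k}w_{k-1-i}X_i .$$
Its floor is $1/4$, and it has influence bounds $4gw_{k-1-i}\le(k-i)^{-\alpha}$.

Let $\xi_k=X_k+[F_k]_{1/2}$ be the martingale differences. Let $F^\circ$ and $Q^\circ$ solve the unclipped recursion driven by the same $\xi_k$. Their generating functions are
$$F^\circ(z)=\frac{gzw(z)}{1+gzw(z)}\,\xi(z),\qquad Q^\circ(z)=h(z)\xi(z),\qquad h(z)=\frac1{(1-z)(1+gzw(z))}.$$
The two systems agree until $|F_k^\circ|$ first exceeds $1/2$.

For $|z|<1$, we have
$$|1+gzw(z)|\ge\tfrac12\max(1,\,g|w(z)|). \tag{9}$$
Indeed, if $|1-z|>1/2$, then $g|w(z)|\le1/2$. Otherwise $|z|\ge1/2$, $|\arg z|\le\pi/6$ and $|\arg w(z)|\le\pi/4$, so $zw(z)$ has nonnegative real part.

By (9) and Parseval's identity, the filter defining $F^\circ$ has $\ell^2$ norm at most $2g\|w\|_2$. Azuma's inequality gives
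$$\Pr(|F_k^\circ|>1/2)\le2\exp(-c_\alpha/g^2).$$
Choose $g=\min\big(1/4,\sqrt{c_\alpha/(3\log n)}\big)$. Then the systems differ by time $n$ with probability at most $2n^{-2}$.

Also by (9), $|h(z)|\le2g^{-1}|1-z|^{-\alpha}$. Parseval's identity on the circle of radius $1-1/n$ gives $\sum_{j<n}h_j^2\le C_\alpha g^{-2}n^{2\alpha-1}$. The $\xi_k$ are orthogonal with variance at most one, and $|Q_k|\le n$. Hence, for $k\le n$,
$$\mathbb EQ_k^2\le\mathbb E(Q_k^\circ)^2+2\le C_\alpha n^{2\alpha-1}\log n .\qquad∎$$

### C.3. Proof of Theorem 5(c)

We first define an ideal rule that knows the backlog. We then supply it with an estimate carried by weak signals, and show that it tolerates the resulting faults. Let $\mathcal Y$ be the finite set of possible rows.

**Step 1: Steering to zero.** Let $d_i^{\rm out}$ and $d_i^{\rm in}$ be the graph distances from $i$ to $0$ and from $0$ to $i$. Define
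$$V(x)=\sum_{i=1}^d\big(d_i^{\rm out}x_i^++d_i^{\rm in}x_i^-\big).$$
Then $|x|\le V(x)\le d^2|x|$, and one event changes $V$ by at most $2d$.

If $x_i>0$, the first edge of a shortest path from $i$ to $0$ lowers $V$ by at least one. If $x_i<0$, the last edge of a shortest path from $0$ to $i$ does so. For each $x\ne0$, fix such a *steering event*, depending only on the signs of $x$, and give it a fixed mark.

**Step 2: The ideal rule.** Fix $L\ge1$. Given a history of length $n$ and a proposed backlog $z$, look for the least $j\in\{0,\dots,\min(n,L-1)\}$ such that the last $j$ events have total increment $z$. Suppose that $j$ exists and that these $j$ rows have positive $\mathbb P$-probability as the start of a table. Then draw the next row from $\mathbb P$ conditioned on that start. Otherwise $z\ne0$, and we use the steering event for $z$.

This rule depends only on $[z]_L$ and the last $L$ rows. The *ideal rule* uses $z=Q_n$.

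Under the ideal rule, steering continues until zero is reached once it has begun. From any history with backlog $x$, zero is therefore reached within $V(x)+cL$ steps, where $c=2d+1$.

From zero, the ideal rule produces independent cycles of length at most $cL$. Such a cycle can be coupled to agree with a true cycle whenever the true cycle length $\tau$ is at most $L$. The expected occupation measures of the two cycles differ in total mass norm by at most
$$\mathbb E[\tau;\tau>L]+cL\,\mathbb P(\tau>L),$$
which tends to zero. Fix $L$ so that the long-run law $\pi_L$ of the ideal rule is within $\eta/4$ of $\pi$.

**Step 3: The model.** The remaining parameters are a large integer $J$, a small $\varepsilon>0$, and a large power of two $m\ge\max(L,2^{J+1},4)$. For $j\ge0$, put $m_j=m^{j+1}$.

A *level-$j$ slot* is a position divisible by $2^{J+j}$ but not by $2^{J+j+1}$. A *level-$j$ block* is an interval $(t,t+m_j]$, where $t\ge0$ is a multiple of $m_j$. Each such block contains $m_j/2^{J+j+1}$ level-$j$ slots.

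These slots carry one message in $\{-3m_j,\dots,3m_j\}^d$, encoded by $b_j=\lceil d\log_2(6m_j+1)\rceil$ bits. Divide the slots as evenly as possible among the bits, and fix two distinct rows $y_0,y_1\in\mathcal Y$. In each slot, the row is drawn as follows:

- row $y_0$ has probability $1/|\mathcal Y|\pm m_j^{-\alpha}$, with the sign given by the bit;
- row $y_1$ has probability $1/|\mathcal Y|\mp m_j^{-\alpha}$;
- every other row has probability $1/|\mathcal Y|$.

We take $m^{-\alpha}\le1/(2|\mathcal Y|)$. A bit is decoded by comparing the frequency of $y_0$ in its slots with $1/|\mathcal Y|$.

For $t>0$, let $D_t^j$ be the message decoded from the level-$j$ block starting at $t$, or $0$ if the bits are not a codeword. Put $D_0^j=0$. Define
$$t_j(n)=m_j\big(\lfloor n/m_j\rfloor-1\big)^+,\qquad Z_n^j=D^j_{t_j(n)}+Q_n-Q_{t_j(n)} .$$
Since $n-t_j(n)<2m_j$, the estimate $Z_n^j$ is a function of $n$ and the last $2m_j$ rows.

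The message sent in the level-$j$ block starting at $t$ is $[Z_t^{j+1}]_{3m_j}$. At a position $n+1$ that is not a slot, the model draws a uniform row with probability $\varepsilon$. Otherwise it uses the rule of Step 2 with $z=Z_n^0$.

**Step 4: Floor and influence.** Every row has probability at least $\min(\varepsilon,1/2)/|\mathcal Y|$. Outside the slots, the law of a row depends only on the last $2m$ rows.

In a level-$j$ slot, the law depends only on lags up to $m_j+2m_{j+1}\le3m\,m_j$. At those lags, the influence is at most $4|\mathcal Y|m_j^{-\alpha}$. Hence (2) holds for a finite $A$.

**Step 5: The estimates are usually correct.** A block *fails* if one of its bits is decoded incorrectly. Given the history at the start of a level-$j$ block, the rows in its level-$j$ slots are independent. By Hoeffding's inequality, its conditional failure probability is at most
$$b_j\exp\Big(-2m_j^{-2\alpha}\Big\lfloor\frac{m_j}{2^{J+j+1}b_j}\Big\rfloor\Big)\le m_j^{-3}. \tag{10}$$
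For fixed $J$, the last inequality holds for all $j$ once $m$ is large. This is because $2^{j+1}=m_j^{1/\log_2m}$, $b_j=O(\log m_j)$ and $\alpha<1/2$.

Call $Z_n^j$ *correct* if $[Z_n^j]_{m_j}=[Q_n]_{m_j}$. It is correct when $t_j(n)=0$. Now let $t=t_j(n)>0$. Suppose that $Z_t^{j+1}$ is correct and that the level-$j$ block starting at $t$ does not fail. Then $D_t^j=[Q_t]_{3m_j}$, because $m_{j+1}\ge3m_j$. Since $|Q_n-Q_t|<2m_j$, it follows that $Z_n^j$ is correct.

Apply this along the deterministic sequence $n_0=n$, $n_{j+1}=t_j(n_j)$. The sequence reaches zero, and $n-n_{j+1}<4m_j$. If $Z_n^0$ is incorrect, then for some $j$ the level-$j$ block starting at $n_{j+1}$ has failed. This has two consequences:

- $Z_n^0$ is incorrect with probability at most $\sum_jm_j^{-3}\le2m^{-3}$.
- If $Z_n^0$ is incorrect, then $n+1\in(t,t+4m_j]$ for some failed level-$j$ block starting at $t$.

**Step 6: A uniform moment bound.** Call position $t$ *faulty* if it is a slot, if its $\varepsilon$-coin selects the uniform draw, or if $Z_{t-1}^0$ is incorrect. Let $F_t$ be the indicator of this event. At all other positions, the model follows the ideal rule.

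When $|Q_{t-1}|\ge L$, the ideal rule steers, so $V(Q_t)-V(Q_{t-1})\le cF_t-1$. Considering the last time at which $|Q|<L$ gives
$$V(Q_n)\le d^2L+2d+\max_{0\le k\le n}\sum_{t=n-k+1}^n(cF_t-1). \tag{11}$$
Allocate one third of the drift $-1$ to each kind of fault. We use the bound of Kingman (1962): for independent Bernoulli($p$) variables $\xi_l$ and $\beta\ge2p>0$,
$$\mathbb E\sup_{k\ge0}\sum_{l=1}^k(\xi_l-\beta)\le\frac{p(1-p)}{2(\beta-p)}\le\frac p\beta. \tag{12}$$

*Slots.* Any $k$ consecutive positions contain at most $k2^{-J}+1$ slots. If $2^{-J}\le1/(3c)$, the slots contribute at most $c$ to the maximum in (11).

*Coins.* By (12), the coins contribute at most $3c^2\varepsilon\le1$ in expectation, provided $\varepsilon\le1/(6c^2)$.

*Failed blocks.* Allocate the drift $-2^{-j}/6$ to level $j$. Among the level-$j$ blocks that start before $n$, only the most recent $\lfloor k/m_j\rfloor+5$ can account for faults in $(n-k,n]$. Each failure accounts for at most $4m_j$ faults.

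By (10), the failure indicators at level $j$ are stochastically dominated by independent Bernoulli($m_j^{-3}$) variables. Number these variables $\xi_1,\xi_2,\dots$ backward in time. The contribution of level $j$ is then stochastically dominated by
$$4cm_j\bigg(\sum_{l=1}^5\xi_l+\sup_{k\ge0}\sum_{l=6}^{k+5}\Big(\xi_l-\frac{2^{-j}}{24c}\Big)\bigg).$$
For large $m$, (12) bounds its mean by $4cm_j^{-2}(5+24c\,2^j)$. These bounds sum over $j$ to at most $1$ when $m$ is large.

Combining the three kinds of fault,
$$\sup_n\mathbb EV(Q_n)\le K:=d^2L+2d+c+2 .$$
This proves the moment bound. The constant $K$ does not depend on $J$, $\varepsilon$ or $m$.

**Step 7: Accuracy.** Let $B=4K/\eta$, so that $\widehat P(V(Q_n)>B)\le\eta/4$ for all $n$. By Step 2 and the renewal-reward theorem, there is an integer $N_0$ with the following property. From every history with $V(Q_n)\le B$, the ideal rule's average law of $(Q,Y)$ over the next $N_0$ steps is within $\eta/4$ of $\pi_L$.

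Couple the model after time $n$ with the ideal continuation of its history, so that they agree until the first fault. Averaged over $n\le N$, the probability of a fault in the next $N_0$ steps has limit superior at most
$$N_0\big(2^{-J}+\varepsilon+2m^{-3}\big).$$
The integer $N_0$ does not depend on $J$, $\varepsilon$ or $m$. Choose $J$ and $\varepsilon$, and then $m$, so that this quantity is at most $\eta/4$ and all earlier requirements hold.

Averaging over windows of $N_0$ steps changes the average over $n\le N$ by $O(N_0/N)$. The truncation of cycles, a large starting backlog, the finite window and the faults each contribute at most $\eta/4$. Their sum is at most $\eta$. ∎
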